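# Graph-Independent Convergence of the Allen–Cahn Scheme under a Generic Bias

Claude

*Autonomous unpublished manuscript*

**Abstract** The graph Allen–Cahn scheme is a diffuse interface method for graph cuts and semi-supervised classification. Luo and Bertozzi showed that it decreases the Ginzburg–Landau energy $E$ under a stepsize condition that does not involve the graph. Energy decay, however, does not control how far the iterates travel.

We obtain this control by adding one small constant $h$ to the scheme. If $h$ is uniform on $[-\sigma,\sigma]$, the expected $\ell^1$ length of the entire trajectory is at most $E(u^0)/\sigma+O(N)$ on every weighted graph with $N$ nodes. No such bound holds at $h=0$. As a consequence, on bounded-degree infinite graphs of subexponential growth, each bounded initial state gives a convergent trajectory for all but countably many $h$. The same holds for bounded solutions of $u_t=\Delta u+f(x,u)+h$ on $\mathbb R^d$, in every dimension. We also show that the graph MBO scheme with a random threshold makes $O(N)$ label changes in expectation.

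## 1 Introduction

The diffuse interface method of Bertozzi and Flenner [3] partitions a weighted graph by gradient descent for a Ginzburg–Landau energy. In statistical physics, the same dynamics describes a ferromagnet with continuous spins at zero temperature. Both viewpoints raise the question of whether a typical node settles after a bounded amount of motion, however large the graph is.

Let $Z$ be a set of $N$ nodes with symmetric weights $w_{ij}\ge0$ and degrees $d_i=\sum_jw_{ij}>0$. We write $L$ for either of the operators

$$L^uu(i)=\sum_jw_{ij}\big(u(i)-u(j)\big),\qquad L^{rw}u(i)=\frac1{d_i}L^uu(i).$$

They are symmetric in $L^2(\mu)$, where $\mu(i)=1$ for $L^u$ and $\mu(i)=d_i$ for $L^{rw}$. Let $y(i)=\pm1$ on labeled nodes and $y(i)=0$ elsewhere, and put $\Lambda=|y|$. For $\epsilon>0$ and $\eta\ge0$, the energy with fidelity is

$$E(u)=\frac\epsilon2\langle u,Lu\rangle+\int V_i(u(i))\,d\mu(i),\qquad V_i(x)=\frac{(x^2-1)^2}{4\epsilon}+\frac\eta2\Lambda(i)\big(x-y(i)\big)^2 .$$

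We study the semi-implicit scheme for $E_h(u)=E(u)-h\langle1,u\rangle$ with stepsize $\tau$:

$$\frac{u^{k+1}-u^k}{\tau}=-\epsilon Lu^{k+1}-V'(u^k)+h. \tag{1}$$

The *bias* $h$ is a single number, shared by all nodes and all iterations. It changes the energy by $O(|h|)$ per node.

For $h=0$, Luo and Bertozzi [14] proved boundedness and energy decay under a graph-independent stepsize, and convergence under an a posteriori condition. On a fixed finite graph, that condition can be removed by the Łojasiewicz inequality [1], but the resulting constants depend on the graph. The general length bounds for gradient flows of polynomials [4] or convex functions [9] are at least exponential in the dimension. Energy decay bounds only the sum of the *squared* increments, which allows a node to travel a distance of order $\sqrt T$ by time $T$. Uniform bounds on the number of label changes are known for majority dynamics [2, 21], where each change releases a definite amount of energy. Continuous spins have no such gap.

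On infinite graphs and on $\mathbb R^d$, the energy is typically infinite and convergence itself can fail. The one-dimensional Allen–Cahn equation has bounded solutions that oscillate forever [5, 7]. Gallay and Slijepčević [7] prove that bounded solutions approach the set of equilibria in a time-averaged sense when $d\le2$. Stronger conclusions are known for particular classes of equations and initial data, see [17–19]. Hirsch's theory of generic convergence for monotone systems [10] requires both compact orbits and strong monotonicity. On an unbounded domain, the first fails in the uniform topology and the second fails in the local one.

This paper proves the following.

- Averaged over $h$, the $\ell^1$ length of the trajectory of (1) is bounded by the available energy, with no constant depending on the graph or the stepsize (Proposition 2). The averaging cannot be dropped (Proposition 3).
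- On graphs of subexponential growth and on $\mathbb R^d$, for each bounded initial state, only countably many values of $h$ give a bounded trajectory that fails to converge (Propositions 4 and 7). The medium may be arbitrarily heterogeneous. The growth condition cannot be dropped (Proposition 5).
- For random $h$, the scheme (1) reaches any fixed mean accuracy in $O(N)$ iterations (Corollary 1). The MBO scheme stops after $O(N)$ label changes in expectation (Proposition 6).

The new ingredient is the *signed dissipation*: the energy dissipated by upward motion minus the energy dissipated by downward motion. Its derivative in $h$ dominates the length of the trajectory. The calculation uses Kato's inequality [11], and extracting estimates from monotonicity in a parameter is in the spirit of Struwe [20]. Exponential weights on graphs of subexponential growth were used for majority dynamics in [8, 16, 21].

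Section 2 proves comparison estimates and Section 3 proves the length bound. Section 4 treats infinite graphs. Section 5 treats the MBO scheme and Euclidean space. We use the following notation.

- $Z$, $w$, $L$: in general, $Z$ is a measurable space, $w(i,dj)$ is a nonnegative kernel with $\bar d=\sup_iw(i,Z)<\infty$, and $Lu(i)=\int(u(i)-u(j))\,w(i,dj)$. This covers $L^u$ and $L^{rw}$. Functions on $Z$ are bounded and measurable, and inequalities between them are pointwise.
- $\mu$: a *reversible* measure, meaning that $\mu(di)w(i,dj)$ is symmetric. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ refer to $\mu$. If $\mu$ is finite, then $L$ is symmetric and $0\le\langle u,Lu\rangle\le2\bar d\,\|u\|_\infty^2\,\mu(Z)$.
- $u_h^k$: the $k$-th iterate of (1). The initial state $u^0$ does not depend on $h$.
- $\mathbb E$: expectation with $h$ uniform on $[-\sigma,\sigma]$, where $\sigma>0$.

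## 2 Maximum Principle: Comparison Estimates

Whenever we discuss (1), we assume that $|h|\le\sigma$ and that, for some $M\ge1$,

$$\|u^0\|_\infty\le M,\qquad 0\le\sigma\le\frac{M^3-M}{\epsilon},\qquad 0<\tau\le\frac{\epsilon}{3M^2-1+\epsilon\eta}. \tag{2}$$

These conditions do not involve the graph. For $M=1$ and $\eta=0$ they reduce to the bound $\tau\le0.5\epsilon$ of [14].

Following [14], we split the scheme into a forward and a backward step. Put $F_i(x)=x-\tau V_i'(x)$ and $B=I+\tau\epsilon L$, and let $F(u)(i)=F_i(u(i))$. Then (1) reads

$$u^{k+1}=S_h(u^k),\qquad S_h(u)=B^{-1}\big(F(u)+\tau h\big)=B^{-1}F(u)+\tau h. \tag{3}$$

**Proposition 1 (Comparison)** *The map $S_h$ sends $\mathcal B=\{\|u\|_\infty\le M\}$ into itself, and on $\mathcal B$ it is nondecreasing in $u$ and in $h$.*

*Let $\tilde L$ be a second Laplacian on $Z$ such that $\epsilon\|(L-\tilde L)u\|_\infty\le\rho$ for all $u\in\mathcal B$. Denote its iterates from $u^0$ by $\tilde u_h^k$. If $h,h'\in[-\sigma,\sigma]$ and $h'\ge h+\rho$, then*

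$$u_h^k\le\tilde u_{h'}^k\quad\text{and}\quad\tilde u_h^k\le u_{h'}^k\qquad\text{for all }k.$$

*Proof* The operator $e^{-tL}=e^{-t\bar d}e^{t(\bar dI-L)}$ preserves positivity and constants. So does

$$B^{-1}=\int_0^\infty e^{-t\tau\epsilon L}\,e^{-t}\,dt. \tag{4}$$

By (2), $F_i'\ge0$ on $[-M,M]$, $F_i(M)+\tau h\le M$, and $F_i(-M)+\tau h\ge-M$. This proves the first statement.

Next, let $u\in\mathcal B$ and $u'=S_h(u)$. Then

$$(I+\tau\epsilon\tilde L)u'=F(u)+\tau h+\tau\epsilon(\tilde L-L)u'\le F(u)+\tau h'.$$

Hence $S_h(u)\le\tilde S_{h'}(u)$, and induction gives $u_h^k\le\tilde u_{h'}^k$. Exchanging $L$ and $\tilde L$ gives the other inequality. $\square$

## 3 Energy Method: $L^1$ Estimates

The central estimate of the paper is as follows.

**Proposition 2 (Graph-Independent Length Bound)** *Let $\mu$ be finite, and put $\mathcal D(h)=E_h(u^0)-\inf_{\mathcal B}E_h$. For $-\sigma\le h_1<h_2\le\sigma$,*

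$$\int_{h_1}^{h_2}\sum_{k=1}^\infty\|u_h^{k+1}-u_h^k\|_1\,dh\le\mathcal D(h_1)+\mathcal D(h_2). \tag{5}$$

*In particular,*

$$\mathbb E\sum_{k=0}^\infty\|u_h^{k+1}-u_h^k\|_1\le\frac{E(u^0)}{\sigma}+3M\mu(Z). \tag{6}$$

*Remark:* If $\|u^0\|_\infty\le1$, then

$$E(u^0)\le\Big(\epsilon\bar d+\frac1{4\epsilon}+2\eta\Big)\mu(Z). \tag{7}$$

The term $\epsilon\bar d$ is absent when $u^0$ is constant, and $\bar d=1$ for $L^{rw}$. In these cases, the mean distance that a node travels over all time is bounded by a constant depending only on $\epsilon,\eta,\sigma$ and $M$.

### 3.1 Signed Dissipation

The idea is easiest to see for the flow $u_t=-\nabla E(u)+h$. Put $v=u_t$, $z=\partial_hu$ and $H=\nabla^2E(u)$. Then $v_t=-Hv$ and $z_t=-Hz+1$. The off-diagonal entries of $H$ are nonpositive, so $z\ge0$ and $|v|_t\le-H|v|$. Since $H$ is symmetric and $z_t=\partial_hv$,

$$\frac{d}{dt}\langle z,|v|\rangle\le\langle z_t,|v|\rangle+\langle z_t-1,|v|\rangle=\partial_h\langle v,|v|\rangle-\|v\|_1 .$$

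Integrating in $t$ and $h$ bounds the length by the values of $\int\langle v,|v|\rangle\,dt$ at the two extreme biases. Each of these is at most the dissipated energy in absolute value.

The next lemma is an exact version of this calculation in discrete time. We state it so that it also covers the MBO scheme.

Let $\mu$ be finite. Let $A$ be a nonnegative multiple of $L$ plus multiplication by a bounded nonnegative function. The operators $P_t=e^{-tA/2}$ are symmetric, preserve positivity, and satisfy $P_t1\le1$. For a probability measure $\nu$ on $[0,\infty)$, put

$$K=\int P_t^2\,\nu(dt).$$

Let $F(u)(i)=F_i(u(i))$ be any $C^1$ map on bounded functions whose components $F_i$ are nondecreasing on an interval $\mathcal I$. For $x,x'\in\mathcal I$, define

$$\beta_i(x,x')=\int_x^{x'}|F_i(r)-F_i(x)|\,dr .$$

Considering $x'\ge x$ and $x'\le x$ separately shows that $\beta_i$ is $C^1$, with

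$$\begin{gathered}|\beta_i(x,x')|=\int_x^{x'}\big(F_i(r)-F_i(x)\big)dr,\\ \partial_{x'}\beta_i=|F_i(x')-F_i(x)|,\qquad\partial_x\beta_i=-F_i'(x)\,|x'-x|.\end{gathered} \tag{8}$$

**Lemma 1 (Signed Dissipation)** *Fix bounded functions $p^0$ and $g$. For $s\in[s_1,s_2]$, let*

$$p^{k+1}=KF(p^k)+g+s,$$

*and suppose that every $p^k$ takes values in $\mathcal I$. Put $\varphi^k=F(p^{k+1})-F(p^k)$ and*

$$D_k(s)=\frac12\langle\varphi^k,K\varphi^k\rangle+\int|\beta(p^k,p^{k+1})|\,d\mu .$$

*Then, for every $n$,*

$$\int_{s_1}^{s_2}\sum_{k=0}^{n-1}\|\varphi^k\|_1\,ds\le\sum_{k=0}^{n-1}\big(D_k(s_1)+D_k(s_2)\big).$$

*Proof* Define the signed dissipation $Q_k=Q_k^{(1)}+Q_k^{(2)}$ by

$$Q_k^{(1)}=\frac12\int\langle P_t\varphi^k,|P_t\varphi^k|\rangle\,\nu(dt),\qquad Q_k^{(2)}=\int\beta(p^k,p^{k+1})\,d\mu .$$

Since $\langle\varphi,K\varphi\rangle=\int\langle P_t\varphi,P_t\varphi\rangle\,\nu(dt)$, we have $|Q_k|\le D_k$. The integrands are $C^1$ in $s$ with bounded derivatives, so we may differentiate under the integrals.

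Put

$$v^k=p^{k+1}-p^k,\qquad z^k=\partial_sp^k,\qquad\zeta^k=F'(p^k)z^k,\qquad R_k=\langle\zeta^k,|v^k|\rangle .$$

The recursion gives

$$v^{k+1}=K\varphi^k,\qquad z^0=0,\qquad z^{k+1}=K\zeta^k+1. \tag{9}$$

By induction, $z^k\ge0$ and $\zeta^k\ge0$. Thus $R_k\ge0$, and $R_0=0$.

We have $\partial_s\varphi^k=\zeta^{k+1}-\zeta^k$, and the derivative of $\frac12x|x|$ is $|x|$. Therefore

$$\partial_sQ_k^{(1)}=\langle\zeta^{k+1}-\zeta^k,c^k\rangle,\qquad c^k=\int P_t|P_t\varphi^k|\,\nu(dt).$$

Positivity of $P_t$ gives $|K\varphi^k|\le c^k\le K|\varphi^k|$. Use the lower bound against $\zeta^{k+1}$ and the upper bound against $\zeta^k$. By (9) and the symmetry of $K$,

$$\partial_sQ_k^{(1)}\ge R_{k+1}-\langle K\zeta^k,|\varphi^k|\rangle=R_{k+1}-\langle z^{k+1},|\varphi^k|\rangle+\|\varphi^k\|_1 .$$

By (8),

$$\partial_sQ_k^{(2)}=\langle z^{k+1},|\varphi^k|\rangle-R_k .$$

Adding these relations gives $\partial_sQ_k\ge\|\varphi^k\|_1+R_{k+1}-R_k$. Since $R_n\ge0=R_0$, we obtain

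$$\partial_s\sum_{k<n}Q_k\ge\sum_{k<n}\|\varphi^k\|_1 .$$

Integrate over $[s_1,s_2]$ and use $|Q_k|\le D_k$ at both endpoints. $\square$

### 3.2 Proof of the Length Bound

*Proof (Proposition 2)* By (3), (4) and Proposition 1, Lemma 1 applies with $p^k=u_h^k$, $K=B^{-1}$, $g=0$, $s=\tau h$ and $\mathcal I=[-M,M]$. It remains to compare $D_k$ with the energy.

Put $\Phi_i(x)=\frac12x^2-\tau V_i(x)$. Then $\Phi_i'=F_i$ and

$$\tau E_h(u)=\frac12\langle u,Bu\rangle-\int\Phi(u)\,d\mu-\tau h\langle1,u\rangle .$$

Substitute $u^k=u^{k+1}-v^k$ in the quadratic term, and use $Bu^{k+1}=F(u^k)+\tau h$. Together with (8), this gives

$$\begin{aligned}\tau\big(E_h(u^k)-E_h(u^{k+1})\big)&=\frac12\langle v^k,Bv^k\rangle+\int\big(\Phi(u^{k+1})-\Phi(u^k)-F(u^k)v^k\big)d\mu\\&=\frac12\langle v^k,Bv^k\rangle+\int|\beta(u^k,u^{k+1})|\,d\mu .\end{aligned} \tag{10}$$

By (9), $\langle\varphi^k,K\varphi^k\rangle=\langle v^{k+1},Bv^{k+1}\rangle$. Summing (10) therefore gives $\sum_kD_k(\tau h)\le\tau\mathcal D(h)$. Also,

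$$\|v^{k+1}\|_1\le\langle1,K|\varphi^k|\rangle=\|\varphi^k\|_1 .$$

Since $ds=\tau\,dh$, Lemma 1 and monotone convergence give (5).

Finally, $E\ge0$ implies

$$\mathcal D(-\sigma)+\mathcal D(\sigma)\le2E(u^0)+2\sigma M\mu(Z). \tag{11}$$

Divide by $2\sigma$ and add the first step, whose length is at most $2M\mu(Z)$. This proves (6). $\square$

### 3.3 Number of Iterations

We first record that the limit always exists on a finite graph. This also follows from [1], and a short direct proof is in the Appendix.

**Lemma 2** *On a finite graph, $u_h^k$ converges to a stationary point $u_h^\infty$ of $E_h$ for every $|h|\le\sigma$.*

A small increment does not by itself show that an iterate is near its limit, because the trajectory may be passing a saddle. Comparison with nearby biases excludes this for most $h$.

**Corollary 1 (Distance to the Limit)** *Let $L=L^u$ on a graph with $N$ nodes, and put $\Gamma=2E(u^0)+2\sigma MN$. For every node $i$ and every $n\ge1$,*

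$$\mathbb E\sup_{k\ge n}|u_h^k(i)-u_h^\infty(i)|\le\frac{8M}{\sigma}\sqrt{\frac{\Gamma}{n\tau}} .$$

*Proof* Put $\gamma=\frac12\sqrt{\Gamma/(n\tau)}$. We may assume $\gamma\le\sigma/2$, since otherwise the bound exceeds $2M$. Call $h$ *good* if $\|u_h^{l+1}-u_h^l\|_\infty\le\tau\gamma$ for some $1\le l\le n$. By (5) and (11), the other biases have measure at most $\Gamma/(n\tau\gamma)=4\gamma$.

Let $h$ be good, with $|h|\le\sigma-\gamma$. By (3),

$$S_{h-\gamma}(u_h^l)\le u_h^l\le S_{h+\gamma}(u_h^l).$$

We also have $u^l_{h-\gamma}\le u_h^l\le u^l_{h+\gamma}$. Proposition 1 and induction give

$$u^k_{h-\gamma}\le u_h^l\le u^{k'}_{h+\gamma}\qquad\text{for all }n\le k,k'\le\infty .$$

Consequently, if $|h|\le\sigma-2\gamma$ and both $h\pm\gamma$ are good, then

$$u^\infty_{h-2\gamma}\le u_h^k\le u^\infty_{h+2\gamma}\qquad\text{for all }n\le k\le\infty .$$

The nonnegative function $u^\infty_{h+2\gamma}(i)-u^\infty_{h-2\gamma}(i)$ has integral at most $8M\gamma$ over $|h|\le\sigma-2\gamma$. The remaining biases have measure at most $12\gamma$ and contribute at most $24M\gamma$. The expectation is therefore at most $32M\gamma/(2\sigma)$. $\square$

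### 3.4 A Counterexample for the Unbiased Scheme

At $h=0$, the mean distance traveled by a node is unbounded, even with bounded degrees and bounded energy per node.

**Proposition 3 (Length without Bias)** *Let $h=0$, $\epsilon=1$, $\eta=0.1$, $0<\tau\le0.4$ and $L=L^u$. For every $N$ divisible by $16$, there is a partially labeled graph with $N$ nodes and $d_i\le2$, and an initial state with $\|u^0\|_\infty\le1$ and $E(u^0)\le N$, such that*

$$\sum_k\|u^{k+1}-u^k\|_1\ge\frac{N^{3/2}}{120}.$$

The graph contains many unstable pairs of nodes. The pairs split one after another, and push a large set of weakly confined nodes back and forth.

**Definition 1 (Counterexample Graph)** Put $n=N/8$ and $c=1/(100\sqrt n)$.

1. *Nodes:* Take $2n$ nodes, called followers, and $n$ pairs $(p_l,q_l)$. Add a mirror copy $\bar i$ of each node $i$.
2. *Weights:* Within each copy, join every follower to every $p_l$ and $q_l$ with weight $c/(2n)$. Join each follower to its mirror with weight $(1-c)/2$. Join $p_l$ to $\bar q_l$, and $q_l$ to $\bar p_l$, with weight $1$.
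3. *Labels:* Put $y(p_l)=y(q_l)=(-1)^l$ and $y(\bar i)=-y(i)$. Followers are unlabeled.

We consider only states with $\|u\|_\infty\le1$ and $u(\bar i)=-u(i)$, in which the followers of the first copy share one value $x$. The scheme preserves this class, by symmetry and Proposition 1. Such a state has *type $j$* if $u(p_l)\ne u(q_l)$ exactly for $l\le j$. The following calculation is done in the Appendix.

**Lemma 3** *At a stationary state, $|u(p_l)|\le0.11$ whenever $u(p_l)=u(q_l)$. At a stationary state of type $j$, we have $|x|\le c$ if $j$ is even and $|x|>7c$ if $j$ is odd.*

*Proof (Proposition 3)* Put $r_l^k=u^k(p_l)-u^k(q_l)$. Subtracting the equations at $p_l$ and $q_l$ gives

$$(1+\tau c)\,r_l^{k+1}=F_{p_l}(u^k(p_l))-F_{p_l}(u^k(q_l)).$$

Since $F_{p_l}'>0$ on $[-1,1]$, the sequence $r_l^k$ is either always zero or never zero. In the second case it cannot tend to zero. If it did, Lemmas 2 and 3 would give, for some $|s|\le0.11$,

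$$\frac{r_l^{k+1}}{r_l^k}\longrightarrow\frac{1+\tau(0.9-3s^2)}{1+\tau c}>1,$$

which is impossible. Hence an initial state of type $j$ converges to a stationary state of type $j$.

We now construct, for $j=0,\dots,n$, an initial state of type $j$ and times $k_0<\dots<k_j$ such that

$$|x^{k_l}|<2c\ \text{ for even }l\le j,\qquad|x^{k_l}|>7c\ \text{ for odd }l\le j. \tag{12}$$

For $j=0$, take $u^0=0$ and apply Lemma 3. Given the state for $j$, perturb it at $p_{j+1}$ and oppositely at $\bar p_{j+1}$. A sufficiently small perturbation preserves (12). The new state has type $j+1$, so Lemma 3 provides $k_{j+1}$.

The final initial state can be taken arbitrarily close to $0$, so that $E(u^0)\le N$. Each of the $4n$ followers travels at least $5cn$. The total is $20cn^2=n^{3/2}/5\ge N^{3/2}/120$. $\square$

## 4 Analysis on Infinite Graphs

Consider a connected, locally finite weighted graph with $\sup_id_i<\infty$, and let $L$ be $L^u$ or $L^{rw}$. Write $|i|$ for the number of edges in a shortest path from a fixed node to $i$. The growth rate of the graph is

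$$\kappa_0=\limsup_{r\to\infty}\frac1r\log\#\{i:|i|\le r\}.$$

The graph has *subexponential growth* if $\kappa_0=0$. An example is $\mathbb Z^d$ with arbitrary bounded positive weights.

**Proposition 4 (Convergence on Infinite Graphs)** *Fix any labels $y$ and any $u^0\in\mathcal B$. If $h,h'\in[-\sigma,\sigma]$ and $h'-h>4\epsilon M\bar d\kappa_0$, then*

$$\limsup_{k\to\infty}u_h^k(i)\le\liminf_{k\to\infty}u_{h'}^k(i)\qquad\text{for every node }i. \tag{13}$$

*If $\kappa_0=0$, then for all but countably many $h\in[-\sigma,\sigma]$ the iterates converge at every node, and the limit solves $\epsilon Lu+V'(u)=h$.*

The idea is to replace the graph by one of finite total mass, where Proposition 2 applies. The gap between $h$ and $h'$ absorbs the error.

*Proof* Choose $\kappa>\kappa_0$ such that $\rho=2\epsilon M\bar d\kappa$ satisfies $2\rho<h'-h$. Let $w(i,j)$ be the kernel of $L$. Put

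$$m(i)=e^{-\kappa|i|},\qquad\tilde w(i,j)=w(i,j)\min\Big(1,\frac{m(j)}{m(i)}\Big),\qquad\tilde\mu(i)=m(i)\mu(i).$$

The measure $\tilde\mu$ is finite because $\kappa>\kappa_0$. It is reversible for $\tilde w$, since

$$\tilde\mu(i)\tilde w(i,j)=\mu(i)w(i,j)\min\big(m(i),m(j)\big).$$

Apply Proposition 2 to the Laplacian $\tilde L$ of $\tilde w$. For almost every $s\in(h+\rho,h'-\rho)$, the trajectory $\tilde u_s^k$ has finite length in $L^1(\tilde\mu)$. Fix such an $s$. Every node has positive mass, so $\tilde u_s^k(i)$ converges for every $i$.

Adjacent nodes satisfy $m(j)/m(i)\ge e^{-\kappa}$, so $0\le w-\tilde w\le\kappa w$. Thus $\epsilon\|(L-\tilde L)u\|_\infty\le\rho$ on $\mathcal B$. Proposition 1 gives $u_h^k\le\tilde u_s^k\le u_{h'}^k$, which proves (13).

If $\kappa_0=0$, then (13) holds whenever $h<h'$. For each $i$, the open intervals

$$\Big(\liminf_ku_h^k(i),\ \limsup_ku_h^k(i)\Big),\qquad|h|\le\sigma,$$

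are therefore pairwise disjoint, and only countably many are nonempty. Since there are countably many nodes, the iterates converge everywhere for all but countably many $h$. Passing to the limit in (1) gives the stationary equation. $\square$

### 4.1 A Counterexample with Exponential Growth

**Proposition 5 (Oscillation on a Tree)** *Consider the rooted tree in which every node has ten children and every edge has weight $0.1$. Let $L=L^u$, $\epsilon=1$, $\eta=0$, $M=2$ and $0<\tau\le1/11$. There is an initial state with values $\pm1$ for which the iterates fail to converge at the root for every $|h|\le0.1$.*

*Proof* We use functions of the depth $n$. For these,

$$Lu(n)=u(n)-u(n+1)+0.1\big(u(n)-u(n-1)\big),$$

where the last term is absent at $n=0$.

First let $h=-0.1$, and suppose that $u^0(n)=1$ for $n>n_0$. Put $\psi(n)=-2$ for $n\le n_0$ and $\psi(n)=\frac12$ for $n>n_0$. Then $\psi\le u^0$ and

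$$L\psi+\psi^3-\psi\le-\tfrac18<h.$$

Hence $\psi\le S_h(\psi)$. The iterates of $\psi$ lie below $u_h^k$ and increase to a stationary state $\psi^\infty\ge\psi$.

If $\psi^\infty(n+1)\ge\frac12$ and $x=\psi^\infty(n)\le\frac12$, then

$$h=L\psi^\infty(n)+x^3-x\le x^3-\tfrac14\le-\tfrac18,$$

a contradiction. Downward induction gives $\psi^\infty(0)>\frac12$. Thus $u^k_{-0.1}(0)>\frac12$ for all large $k$. By symmetry, if $u^0=-1$ at large depths, then $u^k_{0.1}(0)<-\frac12$ for all large $k$.

The operator $B^{-1}$ is a Markov kernel. By dominated convergence, $u_h^k(0)$ is continuous under pointwise convergence of $u^0$ in $\mathcal B$. A strict inequality at a fixed time therefore survives every change of $u^0$ beyond a sufficiently large depth.

We can now choose alternating blocks of $+1$ and $-1$, one after another, together with times $k_1<k_2<\cdots$, so that $u^{k_j}_{-0.1}(0)>\frac12$ for odd $j$ and $u^{k_j}_{0.1}(0)<-\frac12$ for even $j$. Monotonicity in $h$ extends both inequalities to all $|h|\le0.1$. $\square$

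### 4.2 Stationary Initial States

No growth condition is needed for statistically homogeneous data. The next result covers, for example, independent identically distributed data on a regular tree. It is a continuous-spin counterpart of the bound for majority dynamics in [2].

**Corollary 2** *Let $L=L^u$ on the Cayley graph of a group $G$ with finite symmetric generating set $\Sigma$. Let $(u^0,y)$ be random with a translation-invariant law, independent of $h$, and let $\|u^0\|_\infty\le1$. Averaging over both the data and $h$, every node satisfies*

$$\mathbb E\sum_{k=0}^\infty|u_h^{k+1}(i)-u_h^k(i)|\le\frac1\sigma\Big(\epsilon|\Sigma|+\frac1{4\epsilon}+2\eta\Big)+3M .$$

*Proof* Let $Z$ be the space of configurations $\omega=(u^0,y)$, and let $\mu$ be their law. Define $(T_i\omega)(j)=\omega(ij)$ and $w(\omega,\cdot)=\sum_{s\in\Sigma}\delta_{T_s\omega}$. Invariance of $\mu$ and symmetry of $\Sigma$ make $\mu$ reversible.

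Run (1) on $Z$, reading the initial value and label of $\omega$ at the identity of $G$. Call the iterates $U_h^k$. Since $T_sT_i=T_{is}$, the bounded functions $i\mapsto U_h^k(T_i\omega)$ solve (1) on the Cayley graph. Hence they equal $u_h^k$. Now apply (6), (7) and the invariance of $\mu$. $\square$

## 5 Results for the MBO Scheme and for Euclidean Space

### 5.1 The Graph MBO Scheme

Take a finite graph, $L=L^u$, and $u^0\in\{-1,1\}^N$. The graph MBO scheme [15, 22] solves $u_t=-Lu-\eta\Lambda(u-y)$ for time $\tau$ and then thresholds. With an exact diffusion step and threshold $-h$, it reads

$$u^{k+1}=\operatorname{sign}(Ku^k+g+h),\qquad K=e^{-\tau A},\qquad g=\int_0^\tau e^{-tA}\eta y\,dt, \tag{14}$$

where $A=L+\eta\Lambda$. Finite termination of the graph MBO scheme was proved in [22], using the Lyapunov functional of Esedoḡlu and Otto [6]. Such a functional alone gives no polynomial bound. Indeed, the closely related weighted majority dynamics can take exponentially many steps [12].

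**Proposition 6 (Number of Label Changes)** *For every weighted graph with $N$ nodes, all labels and initial states, and all $\tau,\sigma>0$ and $\eta\ge0$, the scheme (14) satisfies*

$$\mathbb E\,\#\{(i,k):u^{k+1}(i)\ne u^k(i)\}\le\Big(\frac12+\frac5{4\sigma}\Big)N .$$

*The same bound holds for the expected number of iterations needed to reach a fixed point.*

*Proof* Since $|\eta y|=A1$, we have $|g|\le1-K1\le1$. Apply Lemma 1 with $\nu=\delta_\tau$, $F_i(x)=\tanh(\lambda x)$, $p^0=u^0$ and $s=h$. Put $a^k=F(p^k)$ and

$$J_h(a)=-\frac12\langle a,Ka\rangle-\langle g+h,a\rangle,\qquad\Psi(x)=\int_0^xrF_i'(r)\,dr\in[0,1/\lambda].$$

Expanding the quadratic gives

$$J_h(a^k)-J_h(a^{k+1})=\frac12\langle\varphi^k,K\varphi^k\rangle+\langle\varphi^k,p^{k+1}\rangle .$$

Integration by parts in (8) gives

$$|\beta(p^k,p^{k+1})|=\varphi^kp^{k+1}+\Psi(p^k)-\Psi(p^{k+1}).$$

The sum of the $D_k$ therefore telescopes, and

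$$\sum_kD_k(h)\le J_h(a^0)-\min_{[-1,1]^N}J_h+\frac N\lambda .$$

We have $J_\sigma(a^0)+J_{-\sigma}(a^0)\le2N$ and $-\min J_{\pm\sigma}\le(\frac32+\sigma)N$. Lemma 1 yields

$$\int_{-\sigma}^\sigma\sum_k\|a^{k+1}-a^k\|_1\,dh\le\Big(5+2\sigma+\frac2\lambda\Big)N .$$

Exclude the finitely many $h$ for which $Ku+g+h$ has a zero coordinate for some $u\in\{-1,1\}^N$. For every other $h$, induction on $k$ shows that $a^k\to u^k$ as $\lambda\to\infty$. Each label change has length $2$, so Fatou's lemma gives the first claim. Every iteration before a fixed point changes at least one label, which gives the second. $\square$

### 5.2 Reaction–Diffusion Equations on $\mathbb R^d$

Let $d\ge1$. Let $f$ be bounded and Lipschitz on $\mathbb R^d\times[-R,R]$ for every $R$, and let $u^0$ be bounded and continuous. Consider

$$\partial_tu_h=\Delta u_h+f(x,u_h)+h,\qquad u_h(\cdot,0)=u^0. \tag{15}$$

Let $\mathcal H$ be the set of $h$ for which the solution is global and bounded. For the Allen–Cahn nonlinearity $f=u-u^3$, we have $\mathcal H=\mathbb R$.

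**Proposition 7 (Convergence on $\mathbb R^d$)** *If $h<h'$ belong to $\mathcal H$, then*

$$\limsup_{t\to\infty}u_h(x,t)\le\liminf_{t\to\infty}u_{h'}(x,t)\qquad\text{for every }x. \tag{16}$$

*For all but countably many $h\in\mathcal H$, the solution converges locally uniformly to a steady state of (15).*

The exceptional set depends on $u^0$, and the examples in [5, 7] show that it can be nonempty. The proof uses the parabolic comparison principle and standard regularity theory [13]. In particular, a bounded solution of (15) is classical for $t>0$ and has bounded gradient on $\mathbb R^d\times[1,\infty)$.

*Proof* Choose $R$ and $C_0>0$ so that both solutions are bounded by $R$, and both gradients are bounded by $C_0$ for $t\ge1$. Put $\rho=(h'-h)/6$.

*Step 1: an equation with finite energy.* Let $\ell$ be the Lipschitz constant of $f$ on $\mathbb R^d\times[-R,R]$. Comparison gives

$$u_{h'}(\cdot,1)-u_h(\cdot,1)\ge(h'-h)e^{-\ell}.$$

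Mollifying $u_h(\cdot,1)$ and adding a constant, we find $U^0$ with bounded derivatives of all orders such that $u_h(\cdot,1)\le U^0\le u_{h'}(\cdot,1)$. Truncating and mollifying $f$, we find a bounded $\tilde f$ with bounded derivatives of all orders such that $|f-\tilde f|\le\rho$ on $\mathbb R^d\times[-R,R]$.

Put $\kappa=\rho/C_0$, $m(x)=\exp(-\kappa\sqrt{1+|x|^2})$ and $b=\nabla\log m$, so that $|b|\le\kappa$. For $s\in J=[h+2\rho,h'-2\rho]$, solve

$$U_t=\Delta U+b\cdot\nabla U+\tilde f(x,U)+s,\qquad U(\cdot,1)=U^0. \tag{17}$$

The solution is global and smooth in $(x,t,s)$, with all derivatives bounded on $\mathbb R^d\times[1,T]\times J$ for each $T$. By the choice of $\kappa$ and $J$, the function $u_h$ is a subsolution of (17) and $u_{h'}$ is a supersolution. Hence

$$u_h\le U\le u_{h'}\qquad\text{for }t\ge1. \tag{18}$$

From now on, inner products and norms refer to the finite measure $m\,dx$. The operator $\Delta+b\cdot\nabla$ is symmetric for this measure, and the exponential decay of $m$ justifies integration by parts. Equation (17) is the gradient flow of

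$$\mathcal E_s(U)=\int\Big(\frac12|\nabla U|^2-\int_0^U\tilde f(x,r)\,dr-sU\Big)m\,dx .$$

Put $v=U_t$. Since $|U|\le R$, there is a constant $C_1$, independent of $T$ and $s\in J$, such that

$$\int_1^T\langle v,v\rangle\,dt=\mathcal E_s(U^0)-\mathcal E_s(U(\cdot,T))\le C_1. \tag{19}$$

*Step 2: the length bound.* Put $z=\partial_sU$ and $\mathcal A=\Delta+b\cdot\nabla+\tilde f_u(x,U)$. Then

$$v_t=\mathcal Av,\qquad z_t=\mathcal Az+1,\qquad z(\cdot,1)=0 .$$

The maximum principle gives $z\ge0$. For $\delta>0$, let $v_\delta=\sqrt{v^2+\delta^2}$. Convexity and the bound $|v_\delta-v^2/v_\delta|\le\delta$ give

$$\partial_tv_\delta\le\mathcal Av_\delta+\|\tilde f_u\|_\infty\delta .$$

By the symmetry of $\mathcal A$, for $1\le t\le T$,

$$\frac d{dt}\langle z,v_\delta\rangle\le2\langle z_t,v_\delta\rangle-\langle1,v_\delta\rangle+C_T\delta .$$

Integrate over $[1,T]$, discard the nonnegative term at time $T$, and let $\delta\to0$. Since $z_t=\partial_sv$, we get

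$$\int_1^T\|v\|_1\,dt\le\partial_s\int_1^T\langle v,|v|\rangle\,dt .$$

Integrating over $J$, using (19), and letting $T\to\infty$ gives

$$\int_J\int_1^\infty\|U_t\|_1\,dt\,ds\le2C_1 .$$

*Step 3: convergence.* Choose $s$ for which the inner integral is finite. Then $U(x,t)$ converges for almost every $x$, and (18) proves (16) for those $x$. Both sides of (16) are $C_0$-Lipschitz in $x$, so it holds everywhere.

For each $x\in\mathbb Q^d$, the disjoint-interval argument of Proposition 4 shows that $u_h(x,t)$ converges for all but countably many $h\in\mathcal H$. Outside the union of these exceptional sets, the gradient bound gives locally uniform convergence. Test (15) against a smooth compactly supported function, integrate over $[t,t+1]$, and let $t\to\infty$. The limit is a weak steady state, and it is classical by elliptic regularity. $\square$

## 6 Discussion

In [14], the maximum principle and the energy estimate give a graph-independent stepsize. Combined through the signed dissipation, they also give a graph-independent bound on the whole trajectory. That bound yields convergence in infinite volume for arbitrary bounded initial states. The price is one generic scalar parameter, which cannot be removed in either statement.

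Several questions remain open. The proofs need order preservation, so they do not cover spectral truncation or the multiclass scheme. We have not determined the best dependence on $\sigma$ in (6) for the quartic potential. Finally, our results concern convergence to a stationary point, and they do not compare the resulting cut with the optimal one.

## 7 Appendix

*Proof (Lemma 2)* Since $B\ge I$, summing (10) shows that $u^{k+1}-u^k\to0$. Hence every limit point is stationary.

Each stationary equation expresses $u(i)^3$ as an affine function of $u$. On the set of stationary points, every polynomial therefore agrees with a linear combination of the $3^N$ monomials whose exponents are at most $2$. Polynomials interpolate arbitrary values on finite sets, so there are at most $3^N$ stationary points.

A bounded sequence in $\mathbb R^N$ with vanishing increments and finitely many limit points converges [14, Lemma 5]. $\square$

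*Proof (Lemma 3)* Write $u(p_l)=s_l+t_l$ and $u(q_l)=s_l-t_l$. Put $\alpha=c+\eta\le0.11$ and $b_l=(-1)^l\eta+cx$, so that $|b_l|\le0.11$. The stationary equations are

$$x^3=\frac cn\sum_ls_l,\qquad s_l^3+3s_lt_l^2+(1+\alpha)s_l=b_l,\qquad t_l\big(3s_l^2+t_l^2-1+\alpha\big)=0 .$$

If $t_l=0$, then $\psi_0(s_l)=b_l$. If $t_l\ne0$, then $3s_l^2<1-\alpha$ and $\psi_1(s_l)=b_l$. Here

$$\psi_0(s)=(1+\alpha+s^2)s,\qquad\psi_1(s)=(4-2\alpha-8s^2)s .$$

In both cases the factor multiplying $s_l$ exceeds $1$. Thus $|s_l|\le0.11$, which proves the first claim.

On $[-0.11,0.11]$ we have $1\le\psi_0'\le1.2$ and $\psi_1'\ge3$. The inverses of these restrictions are odd and $1$-Lipschitz, and

$$\theta:=\psi_0^{-1}(\eta)-\psi_1^{-1}(\eta)\ge\frac{0.1}{1.2}-\frac{0.1}3=\frac1{20}.$$

Consider a state of type $j$, and recall that $n$ is even. Replacing each $b_l$ by $(-1)^l\eta$ changes $\sum_ls_l$ by at most $nc|x|$. After this replacement, the sum equals $0$ for even $j$ and $\theta$ for odd $j$.

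For even $j$ we obtain $|x|^3\le c^2|x|$, so $|x|\le c$. For odd $j$ we obtain

$$|x|^3+c^2|x|\ge\frac c{20n}=500c^3,$$

so $|x|>7c$. $\square$

## References

1. H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.
2. I. Benjamini, S.-O. Chan, R. O'Donnell, O. Tamuz, and L.-Y. Tan. Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs. *Stochastic Processes and their Applications*, 126:2719–2733, 2016.
3. A. L. Bertozzi and A. Flenner. Diffuse interface models on graphs for classification of high dimensional data. *Multiscale Modeling & Simulation*, 10:1090–1118, 2012.
4. D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Annales Polonici Mathematici*, 127, 2021.
5. J.-P. Eckmann and J. Rougemont. Coarsening by Ginzburg–Landau dynamics. *Communications in Mathematical Physics*, 199:441–470, 1998.
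6. S. Esedoḡlu and F. Otto. Threshold dynamics for networks with arbitrary surface tensions. *Communications on Pure and Applied Mathematics*, 68:808–864, 2015.
7. T. Gallay and S. Slijepčević. Distribution of energy and convergence to equilibria in extended dissipative systems. *Journal of Dynamics and Differential Equations*, 27, 2015. arXiv:1212.1573.
8. Y. Ginosar and R. Holzman. The majority action on infinite graphs: strings and puppets. *Discrete Mathematics*, 215:59–71, 2000.
9. C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021. arXiv:1908.01089.
10. M. W. Hirsch. Stability and convergence in strongly monotone dynamical systems. *Journal für die reine und angewandte Mathematik*, 383:1–53, 1988.
11. T. Kato. Schrödinger operators with singular potentials. *Israel Journal of Mathematics*, 13:135–148, 1972.
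12. B. Keller, D. Peleg, and R. Wattenhofer. How even tiny influence can have a big impact! In *Fun with Algorithms*. Springer, 2014.
13. O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, 1968.
14. X. Luo and A. L. Bertozzi. Convergence of the graph Allen–Cahn scheme. *Journal of Statistical Physics*, 167:934–958, 2017.
15. E. Merkurjev, T. Kostić, and A. L. Bertozzi. An MBO scheme on graphs for classification and image processing. *SIAM Journal on Imaging Sciences*, 6:1903–1930, 2013.
16. G. Moran. On the period-two-property of the majority operator in infinite graphs. *Transactions of the American Mathematical Society*, 347:1649–1667, 1995.
17. A. Pauthier and P. Poláčik. Large-time behavior of solutions of parabolic equations on the real line with convergent initial data. *Nonlinearity*, 31, 2018. arXiv:1711.01499.
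18. P. Poláčik. Convergence and quasiconvergence properties of solutions of parabolic equations on the real line: an overview. In *Patterns of Dynamics*. Springer, 2017.
19. D. Restrepo. Convergence of semilinear parabolic flows with general initial data. arXiv:2603.00748, 2026.
20. M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 160:19–64, 1988.
21. O. Tamuz and R. J. Tessler. Majority dynamics and the retention of information. *Israel Journal of Mathematics*, 206:483–507, 2015.
22. Y. van Gennip, N. Guillen, B. Osting, and A. L. Bertozzi. Mean curvature, threshold dynamics, and phase field theory on finite graphs. *Milan Journal of Mathematics*, 82:3–65, 2014.
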